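# A globally convergent method of moving asymptotes whose geometric rate on convex functions depends only on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessab and Driouch stated a geometric convergence theorem for an explicit method of moving asymptotes, assuming a nearly diagonal Hessian and a small initial gradient. We keep their update formula and give a new rule for choosing its asymptotes and its weight at each step. For every bounded convex $C^2$ function on a bounded box in $\mathbb R^n$, and from every starting point, the best iterate after $k$ steps has relative error at most $\frac32(2/3)^{k/n^2}$. A restarted version makes the whole sequence converge geometrically under angle and growth conditions that allow nonconvex functions and degenerate minimizers. For $n\ge7$ and $\varepsilon\le n^{-12}$, we prove that the step count $n^2\log(1/\varepsilon)$ has the optimal order among deterministic methods that stay in the box, evaluate only at their iterates, and never move a coordinate uphill.

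*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C30, 90C60.

*Keywords and Phrases.* Method of moving asymptotes, global convergence, geometric convergence, cutting planes, lower complexity bounds.

## 1. MOTIVATION AND THEORETICAL BACKGROUND

Let $\Omega\subset\mathbb R^n$ be an open box, that is, a product of open intervals, bounded or not. Given $f\in C^2(\Omega)$, we study the problem

$$\text{minimize } f(x),\qquad x\in\Omega. \tag{1}$$

Svanberg's method of moving asymptotes [16] replaces $f$ at each step by a separable rational model. Zillober [19] and Svanberg [17] made it globally convergent by means of line searches and conservative models, respectively. Versions with an explicit step were developed in [2, 8] and by Guessab and Driouch [7]. The main result of the last paper, [7, Theorem 2], asserts geometric convergence to a zero of $\nabla f$. It has the following limitations.

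- The Hessian must stay close to a diagonal matrix, and the initial gradient must be small.
- The ratio of convergence is part of a hypothesis, and that hypothesis involves all future iterates.
- A factor $\sqrt n$ is missing from the statement. Once it is restored, the hypotheses force $f$ to be strongly convex on the ball considered (Example 1).

The method is a gradient method with one positive step length per coordinate, so it should also be compared with the wider literature on such methods. Consider smooth strongly convex functions with condition number $\kappa$. Scalar step lengths reach accuracy $\varepsilon$ in $O(\kappa^{0.787}\log(1/\varepsilon))$ steps [1], and an adaptive choice lowers the exponent to $40/51$ [4]. Let $\kappa_*$ be the condition number after the best diagonal scaling. Kunstner, Portella, Schmidt and Harvey [10] apply cutting planes in the space of step lengths and obtain the ratio $1-1/(\sqrt{2n}\,\kappa_*)$. Online scaling [5] gives the asymptotic complexity $O(\kappa_*\log(1/\varepsilon))$. All these bounds grow like a power of a condition number. We know of no published geometric rate for methods of this kind that is uniform over convex functions.

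This paper makes three contributions. They use the update of [7], with the weight and the asymptotes chosen anew at each step, and they evaluate $f$ only at the iterates.

First, for bounded convex $f$ on a bounded box and any starting point, Theorem 2 gives

$$\min_{i\le k}f(x^{(i)})-\inf_\Omega f\le\frac32\Big(\frac23\Big)^{k/n^2}\operatorname{osc}f,\qquad \operatorname{osc}f:=\sup_\Omega f-\inf_\Omega f. \tag{2}$$

No bound on the Hessian is required. The theorem also has a version for quasiconvex functions on any box, including $\mathbb R^n$.

Second, Theorem 5 gives geometric convergence of the whole sequence, which is the conclusion sought in [7]. It holds under angle and growth conditions that allow nonconvex functions and degenerate minimizers. The ratio depends only on $n$ and on a given bound for the order of degeneracy. Conditioning and the initial distance affect only the length of an initial phase, and only logarithmically.

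Third, Theorem 7 and Corollary 8 show that the order $n^2$ in these uniform estimates cannot be lowered by any deterministic choice of parameters that is based on derivatives at the iterates and keeps the iterates in the box. Unrestricted first-order methods need $\Theta(n\log(1/\varepsilon))$ steps on a cube [14]. At high accuracy, the moving asymptotes update therefore costs a factor of order exactly $n$.

Our upper bounds improve on those of [1, 4, 5, 10] when the relevant condition number exceeds a fixed power of $n$. They do not do so for well-conditioned problems in high dimension.

Several ingredients are borrowed. The volume argument is the center of gravity method of Levin [11] and Newman [15], which rests on Grünbaum's inequality [6]. Suppressing the coordinates of a desired move that point uphill is the masking used in cautious optimizers [12]. The lower bound uses the resisting oracles and nested cubes of Nemirovsky and Yudin [14]. Lower bounds quadratic in $n$ are known when the gradient is revealed one bit at a time [3], whereas here all derivatives are revealed and only the motion is restricted. What is new is the proof that $n$ moving asymptotes steps always produce a usable cut, and the construction showing that this factor $n$ cannot be avoided.

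Section 2 describes the method. Section 3 proves (2) and bounds the arithmetic cost. Section 4 treats convergence of the whole sequence, Section 5 proves the lower bound, and Section 6 concludes.

## 2. A STEERED MULTIVARIATE VERSION OF THE MOVING ASYMPTOTES METHOD

We write $f_{,j}$ and $f_{,jj}$ for partial derivatives, $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed Euclidean ball.

Let $x=x^{(k)}$ be the current iterate and $g=\nabla f(x)$. A step of [7] is determined by a weight $w\in\mathbb R$ and numbers $\alpha_j>1$. For $g_j\ne0$, put

$$\gamma_j=|f_{,jj}(x)+wg_j|,\qquad d_j=x_j+2\alpha_j\frac{g_j}{\gamma_j},\qquad s_j=\frac{\alpha_j}{\alpha_j-1}, \tag{3}$$

where $w$ must make $\gamma_j>0$. In the $j$-th variable, the model is an affine function plus a multiple of $1/(u_j-d_j)$, with slope $g_j$ and curvature $\gamma_j$ at $u_j=x_j$. Minimizing it on the side of the asymptote $d_j$ that contains $x_j$ gives the next iterate $x^+=x^{(k+1)}$:

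$$x_j^+=d_j+(x_j-d_j)\sqrt{s_j}=x_j-\theta_j\frac{g_j}{\gamma_j},\qquad \theta_j=\frac{2s_j}{1+\sqrt{s_j}}>1. \tag{4}$$

If $g_j=0$, then $x_j^+=x_j$. If $g=0$, the method stops, and we regard all later iterates as equal to $x$.

In [7], the weight is the value at $x$ of a fixed continuous function vanishing at infinity. Theorem 2 there assumes $B_r=B(x^{(0)},r)\subset\Omega$ and, for some $M>0$ and $0<\xi<1$,

$$s_j^{(k)}\le\frac M2\gamma_j^{(k)},\qquad \Big\|\nabla f_{,j}(x)-\frac{f_{,j}(x^{(k-1)})}{x_j^{(k-1)}-x_j^{(k)}}e_j\Big\|\le\frac\xi M,\qquad 0<|f_{,j}(x^{(0)})|\le\frac{r(1-\xi)}{M\sqrt n} \tag{5}$$

for all $j$, all $k\ge1$ and all $x\in B_r$. Here $e_j$ is the $j$-th unit vector. Two examples explain why we choose the parameters differently.

**Example 1.** Conditions (5) do not imply convergence. On $\mathbb R^{11}$ take

$$f(x)=\tfrac9{20}\|x\|^2+\tfrac1{20}\Big(\sum_jx_j\Big)^2,\qquad x^{(0)}=(1,\dots,1),\qquad w=0,\qquad \alpha_j=\tfrac{121}{21}.$$

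Then $\gamma_j=1$, $s_j=1.21$, $\theta_j=121/105$ and $f_{,j}(x^{(0)})=2$. The norm in (5) equals $((16/121)^2+1/10)^{1/2}<0.35$. Hence (5) holds with $M=2.42$, $\xi=0.9$ and $r=200$. Yet $x^{(k)}=(-137/105)^kx^{(0)}$ diverges.

The reason is that [7, (39)] contains the norm of a step, while [7, (36)] contains only one of its coordinates. Replacing $\xi/M$ by $\xi/(M\sqrt n)$ in (5) restores the argument. The Hessian on $B_r$ is then within $\xi/M$, in Frobenius norm, of a diagonal matrix with entries $\gamma_j/\theta_j>\gamma_j/s_j\ge2/M$. So the corrected theorem concerns only functions that are strongly convex on $B_r$.

**Example 2.** No weight function fixed independently of $f$ can keep the iterates in a box. Let $\Omega=(-1,1)^2$ and $x^{(0)}=0$, and let $w$ be the weight at $0$. Choose $c\neq0$ with $0<|w+1/c|<1$, and put

$$f(x)=\tfrac12\big(x_1+2c(x_2+\tfrac12)\big)^2+\tfrac12(x_2+\tfrac12)^2.$$

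The minimizer $(0,-\frac12)$ lies in $\Omega$. However, $|g_1|/\gamma_1>1$ at $0$, so $x^{(1)}\notin\Omega$ for every $\alpha_1>1$.

We therefore choose $w$ at every step, together with the $\alpha_j$. The rule has two levels.

**Steering towards a cube.** Let $T=t+(-\eta,\eta)^n\subset\Omega$. Call an index $j$ *free* at $x$ if

$$|x_j-t_j|\ge\eta\qquad\text{and}\qquad g_j(x_j-t_j)>0.$$

As long as some index is free, take the step

$$x_j^+=\begin{cases}t_j,& j\text{ free},\\ x_j-\sigma\operatorname{sign}g_j,&\text{otherwise.}\end{cases} \tag{6}$$

Here $\operatorname{sign}0=0$. The number $\sigma>0$ is taken so small that $x^+\in\Omega$ and every inequality $|x_j-t_j|<\eta$ that holds at $x$ still holds at $x^+$. When no index is free, the steering ends. We denote its last iterate by $y$ and define $t'\in T$ by

$$t'_j=y_j\ \text{ if }|y_j-t_j|<\eta,\qquad t'_j=t_j\ \text{ otherwise.}$$

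**Rounds.** Let $\nu$ be a probability measure with a log-concave density, and let $K\subset\Omega$ be convex with $\nu(K)>0$. Call an open cube $T\subset K$ *central* if every half-space $H$ whose boundary meets $T$ satisfies $\nu(K\cap H)\ge\nu(K)/3$. Such cubes exist by Lemma 3.

A *round* chooses a central cube, steers towards it from the current iterate, and replaces $K$ by

$$K^+=\{u\in K:\langle\nabla f(y),u-t'\rangle\le0\}. \tag{7}$$

A round may contain no step. Unless the method has stopped, centrality gives

$$\tfrac13\nu(K)\le\nu(K^+)\le\tfrac23\nu(K). \tag{8}$$

## 3. CONVERGENCE ANALYSIS

The first result shows that steering consists of moving asymptotes steps and ends quickly. It need not bring $y$ close to $T$. Inequality (10) is all that we shall use.

**Theorem 1.** *Let $f\in C^2(\Omega)$ and $T=t+(-\eta,\eta)^n\subset\Omega$. Each step (6) has the form (3)–(4). One may take any weight*

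$$w\ge\max_{j:\,g_j\ne0}\Big(\frac{|f_{,jj}(x)|}{|g_j|}+\frac2{|x_j^+-x_j|}\Big) \tag{9}$$

*and then, for $g_j\neq0$,*

$$\theta_j=\frac{\gamma_j|x_j^+-x_j|}{|g_j|},\qquad s_j=\frac1{16}\Big(\theta_j+\sqrt{\theta_j^2+8\theta_j}\Big)^2,\qquad\alpha_j=\frac{s_j}{s_j-1}.$$

*The steering ends after at most $n$ steps, and*

$$\langle\nabla f(y),t'-y\rangle\ge0. \tag{10}$$

*Proof.* If $g_j=0$, both (4) and (6) leave $x_j$ unchanged. If $g_j\ne0$, then (6) gives $g_j(x_j^+-x_j)<0$. By (9),

$$\gamma_j\ge w|g_j|-|f_{,jj}(x)|\ge\frac{2|g_j|}{|x_j^+-x_j|}.$$

Hence $\theta_j\ge2$, $s_j>1$ and $\alpha_j>1$. The number $s_j$ solves $2s_j=\theta_j(1+\sqrt{s_j})$, so (4) returns the prescribed $x_j^+$.

The set of indices with $|x_j-t_j|<\eta$ grows strictly at each step, so there are at most $n$ steps. At the end, either $t'_j=y_j$, or $|y_j-t_j|\ge\eta$ and $j$ is not free. In both cases $f_{,j}(y)(t'_j-y_j)\ge0$. Summing over $j$ gives (10). □

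Every sufficiently large weight is admissible in (9). Thus any finite run is a run of the scheme of [7] with one continuous, compactly supported weight function, which depends on the run. Along an infinite run the weights may be unbounded.

### 3.1 Convergence study

Put $f_k=\min_{i\le k}f(x^{(i)})$. Recall that $f$ is *quasiconvex* if its sublevel sets are convex.

**Theorem 2.** *Let $f\in C^2(\Omega)$ be quasiconvex. Let $\nu$ be a probability measure on $\Omega$ with a positive log-concave density, for instance a Gaussian measure if $\Omega=\mathbb R^n$. Perform successive rounds, starting from $K=\Omega$ and any $x^{(0)}\in\Omega$. Then the method either stops at a zero of $\nabla f$ or takes infinitely many steps. Moreover:*

*(i) If $\nabla f$ vanishes at none of $x^{(0)},\dots,x^{(k)}$, then*

$$\nu\{u\in\Omega:f(u)\le f_k\}\le(2/3)^{\lfloor k/n\rfloor}.$$

*(ii) If the method does not stop and $f$ attains its minimum in $\Omega$, then $f_k-\min f=O\big((4/9)^{k/n^2}\big)$, with an implied constant depending on $f$ and $\nu$.*

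*(iii) If $\Omega$ is bounded, $\nu$ is uniform, and $f$ is convex and bounded, then (2) holds for all $k\ge0$.*

We need one auxiliary fact.

**Lemma 3.** *Let $\nu$ have a log-concave probability density, and let $K$ be convex with $\nu(K)>0$. Every sufficiently small cube centered at the barycenter $t$ of $\nu|_K$ is central.*

*Proof.* Hyperplanes are $\nu$-null, so $t$ is an interior point of $K$. We use the log-concave form of Grünbaum's inequality [13]: a half-space containing the barycenter of a log-concave probability density has measure at least $1/e$. It applies to $\nu|_K/\nu(K)$.

A half-space whose boundary meets $t+(-\eta,\eta)^n$ differs from a parallel half-space bounded at $t$ by a slab of width at most $\eta\sqrt n$. The $\nu$-measure of such slabs tends to zero uniformly as $\eta\to0$. Indeed, $\nu$ is absolutely continuous and has arbitrarily small mass outside a large ball, and inside that ball the slabs have volume $O(\eta)$. Since $1/e>1/3$, the lemma follows. □

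*Proof of Theorem 2.* Consider a round ending at $y$. If $f(u)\le f(y)$, then $f\le f(y)$ on the segment $[y,u]$, so $\langle\nabla f(y),u-y\rangle\le0$. By (10), $\langle\nabla f(y),u-t'\rangle\le0$. Thus the round removes no point $u$ with $f(u)\le f(y)$.

Suppose that $x^{(0)},\dots,x^{(k)}$ are not critical. Then $S_k=\{f\le f_k\}$ has nonempty interior, so $\nu(S_k)>0$. This set survives all rounds that end at an index at most $k$. By (8), there are only finitely many such rounds, so a further step is taken. By Theorem 1, there are at least $\lfloor k/n\rfloor$ of them. This proves the first assertion and (i).

Put $\beta_k=(2/3)^{\lfloor k/n\rfloor/n}$, so that $\nu(S_k)\le\beta_k^n$ and $\beta_k\le\frac32(2/3)^{k/n^2}$.

For (ii), let $x^*$ be a minimizer. The density of $\nu$ is bounded away from zero near $x^*$. Hence there is a constant $C$ with $\nu(B(x^*,C\beta_k))>\beta_k^n$ for large $k$. This ball contains a point $u\notin S_k$. Since $\nabla f(x^*)=0$, we obtain $f_k<f(u)\le f(x^*)+O(\beta_k^2)$.

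For (iii), a critical iterate is a minimizer, so we may assume that (i) applies. We may also assume $\beta_k<1$. Let $z\in\Omega$ and $\beta_k<\lambda\le1$. The set $z+\lambda(\Omega-z)\subset\Omega$ has measure $\lambda^n$, so it contains a point $u\notin S_k$. By convexity,

$$f_k<f(u)\le f(z)+\lambda\operatorname{osc}f.$$

Let $\lambda\downarrow\beta_k$ and take the infimum over $z$. □

### 3.2 The algorithm and its arithmetic cost

**Algorithm 1** (Steered method of moving asymptotes)

1. Input $x^{(0)}\in\Omega$ and $\nu$. Set $K=\Omega$.
2. Choose a central cube $T\subset K$.
3. While some index is free, take the step (3)–(4) with the parameters of Theorem 1.
4. If the gradient vanishes, stop. Otherwise replace $K$ by the set (7) and return to line 2.

Exact barycenters are expensive. For a prescribed accuracy, they can be avoided by using a standard cutting-plane method. Suppose that a convex set $C\subset[-1,1]^n$ contains a ball of radius $r\le1/2$. A *separation oracle* for $C$, given $t$, either confirms that $t\in C$ or returns $g\neq0$ with $\langle g,u-t\rangle\le0$ for all $u\in C$. Vaidya's deterministic method [18] finds a point of $C$ with $O(n\log(n/r))$ oracle calls and $O(n^4\log(n/r))$ operations. The randomized method of [9] does so, with high probability, with the same order of calls and $O(n^3\log(n/r))$ operations.

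**Proposition 4.** *Let $\Omega=(-1,1)^n$, let $f\in C^2(\Omega)$ be convex and bounded, and let $0<\varepsilon\le1/2$. From any starting point, an iterate with $f\le\inf f+\varepsilon\operatorname{osc}f$ can be reached in $O(n^2\log(n/\varepsilon))$ steps (3)–(4). Apart from the evaluation of derivatives, this takes $O(n^4\log(n/\varepsilon))$ operations deterministically, or $O(n^3\log(n/\varepsilon))$ operations with a randomized rule that succeeds with high probability.*

*Proof.* Let $S$ be the set of points with the required accuracy. Choose $z$ with $f(z)\le\inf f+\frac\varepsilon2\operatorname{osc}f$. Then $S$ contains the cube $z+\frac\varepsilon2(\Omega-z)$. Let $C$ be the concentric open cube of half-side $\eta=\varepsilon/4$, so that $C+(-\eta,\eta)^n\subset S$.

We answer a query $t$ as follows. If $\|t\|_\infty>1-\eta$, a signed coordinate vector separates $t$ from $C$. Otherwise we steer towards $t+(-\eta,\eta)^n$ and return $g=\nabla f(y)$.

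Suppose that $y\notin S$ and $u\in C$. Then $u+t'-t\in S$, so $\langle g,u+t'-t-y\rangle<0$ by convexity. With (10), this gives $\langle g,u-t\rangle<0$. Thus, until an iterate enters $S$, every answer is a valid separation and no query lies in $C$. By the results quoted above, an iterate enters $S$ within $O(n\log(n/\varepsilon))$ queries. Each query uses at most $n$ steps of $O(n)$ operations each. □

## 4. CONVERGENCE OF THE ITERATES FOR NONCONVEX NON-SEPARABLE FUNCTIONS

We now turn from the best value to the whole sequence of iterates. Neither quasiconvexity nor any form of separability is assumed.

**Assumption 1.** There are a point $x^*\in\Omega$, an integer $q\ge1$ and a number $\Lambda\ge\max\{2,\|x^{(0)}-x^*\|\}$ with the following properties. For all $x\in\Omega$, with $\rho(x)=\min\{1,\|x-x^*\|\}$,

$$\langle\nabla f(x),x-x^*\rangle\ge\Lambda^{-1}\rho(x)^q\,\|\nabla f(x)\|, \tag{11}$$

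$$\|\nabla f(x)\|\ge\Lambda^{-1}\rho(x)^q, \tag{12}$$

$$\|\nabla f(x)\|\le\Lambda\rho(x)\quad\text{whenever }\rho(x)\le1/\Lambda. \tag{13}$$

Then $x^*$ is the only zero of $\nabla f$. It is the global minimizer, because $f$ increases along rays from $x^*$. The assumption remains true when $\Lambda$ is increased. It holds for every starting point in each of the following cases.

**(a)** For some $\mu,L>0$ and all $x\in\Omega$,

$$\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\|\nabla f(x)\|\le L\|x-x^*\|. \tag{14}$$

Take $q=1$ and $\Lambda=\max\{2,L,1/\mu,L/\mu,\|x^{(0)}-x^*\|\}$. This covers strongly convex functions with Lipschitz gradient and a minimizer in $\Omega$. It also covers $x_1^2+x_2^2+x_1^2x_2^2$ on $(-5,5)^2$, which is not quasiconvex because $f(2,2)>f(4,0)=f(0,4)$.

**(b)** The function $f$ is convex, and $f(x)-f(x^*)\ge c\|x-x^*\|^{q+1}$ near $x^*$ for some $c>0$. No growth bound at infinity is needed.

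To verify this, choose $0<a\le1$ and $L$ such that this inequality and $\|\nabla f(x)\|\le L\|x-x^*\|$ hold on $B(x^*,a)\subset\Omega$. On that ball $\langle\nabla f(x),x-x^*\rangle\ge c\rho(x)^{q+1}$, which gives (11)–(13) there for large $\Lambda$.

Outside the ball, convexity gives $f(x)-f(x^*)\ge ca^q\|x-x^*\|$. Hence $g=\nabla f(x)$ satisfies $\|g\|\ge ca^q$. Choose $a'\in(0,a]$ with $f\le f(x^*)+ca^{q+1}$ on $B(x^*,a')$. Then $f(x^*+a'g/\|g\|)\le f(x)$, so $\langle g,x-x^*\rangle\ge a'\|g\|$. Thus (11)–(13) hold everywhere for large $\Lambda$.

The next algorithm uses $q$, but neither $\Lambda$ nor $x^*$. Put

$$\delta_i=2^{-2^i},\qquad N_i=14q^2n\,2^i\qquad(i=0,1,\dots).$$

**Algorithm 2** (Restarted version). Stop whenever the gradient vanishes. For $i=0,1,\dots$, perform stage $i$:

1. Let $z$ be an iterate with the smallest gradient norm so far.
2. If $\|\nabla f(z)\|\le\delta_i^{q+1}$, call the stage *local* and put $Q_i=\Omega\cap B(z,\delta_i)$. Otherwise put $Q_i=\Omega\cap B(x^{(0)},1/\delta_i)$.
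3. Set $K=Q_i$ and let $\nu$ be uniform on $Q_i$. Continuing from the current iterate, perform $N_i$ rounds, with $\sigma\le\delta_i/(nN_i)$ in (6).

**Theorem 5.** *Let $f\in C^2(\Omega)$ satisfy Assumption 1. The iterates of Algorithm 2 stay in $\Omega$ and satisfy*

$$\|x^{(k)}-x^*\|_\infty\le2^{\,1-k/(112q^3n^2)}\qquad\text{for all }k\ge224\,q^2n^2\log_2\Lambda.$$

Let $i_0$ be the least index with $\delta_{i_0}\le1/\Lambda$. Then $2^{i_0}<2\log_2\Lambda$. The proof rests on the following lemma.

**Lemma 6.** *Let $i\ge i_0$. Then $x^*\in Q_i$. If stage $i$ is completed, then stage $i+1$ is local.*

*Proof.* Write $\delta=\delta_i$, so that $\Lambda\le1/\delta$. If the stage is local, (12) gives $\rho(z)^q\le\Lambda\delta^{q+1}\le\delta^q$, and so $\|z-x^*\|\le\delta$. Otherwise we use $\|x^{(0)}-x^*\|\le1/\delta$. In both cases $x^*\in Q_i$ and $\operatorname{diam}Q_i\le2/\delta\le\delta^{-2}$.

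Put $b=8q^2$. Since $(2/3)^{14}<2^{-8}$, inequality (8) gives $\nu(K)<\delta^{bn}$ at the end of the stage. The set $x^*+\delta^b(Q_i-x^*)\subset Q_i$ has measure $\delta^{bn}$. Therefore one of its points $u$ was removed in some round.

Let that round end at $y$, and put $g=\nabla f(y)$. By (7) and (10), $\langle g,u-y\rangle>0$. Hence

$$\langle g,y-x^*\rangle<\langle g,u-x^*\rangle\le\delta^{b-2}\|g\|.$$

By (11), $\rho(y)^q\le\delta^{b-3}\le\delta^{q(2q+3)}$. Thus $\rho(y)\le\delta^{2q+3}\le1/\Lambda$, and (13) gives $\|g\|\le\delta^{2q+2}=\delta_{i+1}^{q+1}$. □

*Proof of Theorem 5.* The iterates stay in $\Omega$ by construction. If the method stops, it stops at $x^*$, and the estimate is trivial from then on.

Suppose that the method enters a stage $i\ge i_0+3$. Put $\delta=\delta_{i-2}$, so that $\delta\le\Lambda^{-2}\le1/(2\Lambda)$. By Lemma 6, stages $i-1$ and $i$ are local, and both $Q_{i-1}$ and $Q_i$ contain $x^*$. Hence both sets lie in $B(x^*,2\delta^2)$.

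Let $y$ and $t'\in Q_{i-1}$ belong to the last round of stage $i-1$, and put $g=\nabla f(y)\ne0$. By (10),

$$\langle g,y-x^*\rangle\le\langle g,t'-x^*\rangle\le2\delta^2\|g\|.$$

Now (11) gives $\rho(y)^q\le2\Lambda\delta^2\le\delta$, that is,

$$\|y-x^*\|\le\delta^{1/q}.$$

The right side tends to zero as $i\to\infty$, so the method cannot remain forever at a point other than $x^*$.

Stage $i$ starts at $y$. Each of its steps either sets a coordinate equal to the corresponding coordinate of a point of $Q_i$, or changes it by at most $\delta_i/(nN_i)$. There are at most $nN_i$ steps. Hence every iterate $x^{(k)}$ produced in stage $i$ satisfies

$$\|x^{(k)}-x^*\|_\infty\le\max\{\delta^{1/q},2\delta^2\}+\delta_i\le2\delta^{1/q}=2^{\,1-2^{i-2}/q}. \tag{15}$$

Finally, if $x^{(k)}$ is produced in any stage $i$, then

$$k\le n(N_0+\dots+N_i)<28q^2n^2\,2^i.$$

For $k\ge224q^2n^2\log_2\Lambda$, this forces $2^i>8\log_2\Lambda>2^{i_0+2}$, so (15) applies. It remains to insert $2^{i-2}>k/(112q^2n^2)$. □

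## 5. OPTIMALITY RESULTS

In this section $\Omega=(-1,1)^n$ and $x^{(0)}=0$. A *coordinatewise downhill method* is a deterministic rule, defined for all smooth convex $f$, that computes $x^{(k+1)}\in\Omega$ from the values of $f$ and of all its derivatives at $x^{(0)},\dots,x^{(k)}$, subject to

$$\big(x_j^{(k+1)}-x_j^{(k)}\big)f_{,j}(x^{(k)})\le0,\qquad j=1,\dots,n. \tag{16}$$

Every step (4) satisfies (16), whatever the weight and the asymptotes. Algorithms 1 and 2, with their free choices fixed deterministically, are methods of this kind. Methods that also evaluate $f$ at rejected trial points are not covered.

**Theorem 7.** *Let $n\ge7$ and $m=\lfloor n/7\rfloor$. For an integer $N\ge1$ put*

$$\Delta=\frac{256^{-N}}{3200\,m^4}.$$

*For every coordinatewise downhill method there is a strongly convex $f\in C^\infty(\mathbb R^n)$, with minimizer $x^*\in\Omega$, such that*

$$f(x^{(k)})-f(x^*)\ge\frac\Delta8\operatorname{osc}f,\qquad\|x^{(k)}-x^*\|_\infty\ge\frac\Delta6\qquad(0\le k<m^2N).$$

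*On $\Omega$, this function satisfies Assumption 1 with $q=1$ and $\Lambda=1200n/\Delta^2$.*

**Corollary 8.** *Let $n\ge7$ and $0<\varepsilon\le n^{-12}$. Up to absolute constant factors, the optimal worst-case number of steps of a coordinatewise downhill method is $n^2\log(1/\varepsilon)$ for each of the following tasks:*

*(i) reaching $f(x^{(k)})-\inf_\Omega f\le\varepsilon\operatorname{osc}f$, for bounded convex $f\in C^\infty(\Omega)$;*

*(ii) reaching $\|x^{(k)}-x^*\|_\infty\le\varepsilon$, for $f\in C^\infty(\Omega)$ satisfying Assumption 1 with $q=1$ and $\Lambda=\varepsilon^{-3}$.*

The construction places a hard problem in the first $m$ variables and ties the other variables to linear functions of them. To test a substantially different point of the hard problem, the method must increase more than $m$ of the tied variables. The signs of the gradient let it increase only one per step.

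The linear functions come from a standard net argument.

**Lemma 9.** *There are $a_1,\dots,a_{6m}\in\mathbb R^m$ with $\|a_i\|_1\le1$ such that, for every $v\ne0$, more than $m$ indices $i$ satisfy $\langle a_i,v\rangle>\|v\|_\infty/(50m^2)$.*

*Proof.* Let $b_1,\dots,b_{3m}$ be independent and uniform on $[-1,1]^m$. Let $\mathcal N$ be the set of $v'$ with $\|v'\|_\infty=1$ whose coordinates are multiples of $1/(25m^2)$. It has at most $(51m^2)^m$ elements.

Fix $v'\in\mathcal N$ and a coordinate where $|v'_j|=1$. Conditioning on the other coordinates of $b_i$ shows that $|\langle b_i,v'\rangle|\le1/(25m)$ has probability at most $1/(25m)$. The probability that this happens for at least $2m$ indices $i$, for some $v'\in\mathcal N$, is therefore at most

$$(51m^2)^m\,2^{3m}\,(25m)^{-2m}=(408/625)^m<1.$$

Fix vectors $b_i$ for which it does not happen.

If $\|v\|_\infty=1$, rounding gives $v'\in\mathcal N$ with $|\langle b_i,v-v'\rangle|\le1/(50m)$ for all $i$. Thus $|\langle b_i,v\rangle|>1/(50m)$ for more than $m$ indices. The $6m$ vectors $\pm b_i/m$ have the required property. □

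The hard problem is a version of the nested cube construction of [14], with a margin around each query.

**Lemma 10.** *Put $\zeta=16^{-N}/(2m)$. Suppose that points $v_1,\dots,v_{mN}\in[-1,1]^m$ are presented one at a time. One can choose functions $h_l$, depending only on $v_1,\dots,v_l$, and finally a point $u^*$ with $\|u^*\|_\infty\le1/3$, such that:*

*(i) each $h_l$ is the maximum of two affine functions whose gradients have $\ell_1$-norm at most $1$, and $h_l\le2$ on $[-1,1]^m$;*

*(ii) $h_l(u^*)\le0$ for all $l$;*

*(iii) if $\|u-v_l\|_\infty\le\zeta/2$, then $H_l:=\max\{h_1,\dots,h_l\}$ satisfies $H_l(u)\ge\zeta/2$, and $H_l(u)\ge h_{l'}(u)$ for all $l'>l$.*

*Proof.* Write $l=pm+i$ with $0\le p<N$ and $1\le i\le m$, and call $p$ the generation of $l$. Put $r_p=4^{-p-1}$ and $c^0=0$. During generation $p$ we define a point $c^{p+1}$, one coordinate at a time.

Given $v=v_l$, choose $j$ maximizing $|v_j-c_j^p|$ among the coordinates not yet used in this generation. Set $c_j^{p+1}=c_j^p\pm r_p$, with the sign for which $|v_j-c_j^{p+1}|=|v_j-c_j^p|+r_p$. Define

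$$h_l(u)=4^{-p}\Big(|u_j-c_j^{p+1}|-r_p\Big(\frac13+\frac i{6m}\Big)\Big).$$

At the end put $u^*=c^N$. We have $\|c^p\|_\infty\le1/3$ for all $p$, and $\|c^{p'}-c^{p+1}\|_\infty\le r_p/3$ for $p'>p$. This gives (i) and (ii).

For (iii), note that $4^{-p}r_p/(6m)\ge\zeta$. A coordinate $j'$ used later in the same generation satisfies

$$|v_{j'}-c_{j'}^{p+1}|\le|v_{j'}-c_{j'}^p|+r_p\le|v_j-c_j^{p+1}|.$$

Hence $h_{l'}(v)\le h_l(v)-\zeta$ for all later $l'$ in that generation.

The same inequality shows that $D:=\|v-c^{p+1}\|_\infty\ge r_p$ is attained at a coordinate used in this generation no later than $j$. Therefore

$$H_l(v)\ge4^{-p}(D-r_p/2)\ge4^{-p}D/2\ge\zeta.$$

If $l'$ belongs to a later generation, then

$$h_{l'}(v)\le4^{-p-1}(D+r_p/3)\le4^{-p}D/3\le H_l(v)-\zeta.$$

All these functions are $1$-Lipschitz for $\|\cdot\|_\infty$, so (iii) follows. □

*Proof of Theorem 7.* Write $x=(u,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $A$ be the $(n-m)\times m$ matrix whose rows are the vectors of Lemma 9, followed by zero rows. With $\zeta$ as in Lemma 10, put

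$$\tau=\frac\zeta{400m^2},\qquad\omega=\frac\Delta{40n},\qquad\psi(x)=\omega\sum_{j=1}^n(x_j+2)^2.$$

Then $\Delta=\tau\zeta/2$. On $\Omega$ we have $0\le\psi\le9n\omega$ and $2\omega\le\psi_{,j}\le6\omega$.

*Step 1: the answers given to the method.* Call $x=(u,z)$ *aligned* if $\|z-Au\|_\infty\le2\tau$. Split the indices $0,\dots,m^2N-1$ into $mN$ consecutive blocks of length $m$. When $x^{(k)}$ is the first aligned iterate of its block, present $u^{(k)}$ to the construction of Lemma 10. Let $l(k)$ be the number of points presented up to and including index $k$, and put

$$F_k(x)=\max\{\|z-Au\|_\infty,\ \tau h_1(u),\dots,\tau h_{l(k)}(u)\}.$$

This is the maximum of a finite family $\mathcal A_k$ of affine functions, and the families increase with $k$. Each member has a gradient of $\ell_1$-norm at most $2$ and depends on at most one coordinate of $z$.

At $x^{(k)}$ we report the value and the derivatives of $\psi+\lambda_k$, where $\lambda_k$ is affine. We shall ensure the following by induction on $k$.

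- **(A)** $F_k(x^{(i)})=F_i(x^{(i)})\ge\Delta$ for all $i\le k$.
- **(B)** $\lambda_k(x^{(k)})>F_k(x^{(k)})$, and $\sup_\Omega|\lambda_k-\ell|<\omega$ for some $\ell\in\mathcal A_k$.
- **(C)** For $i,i'\le k$, we have $\lambda_i=\lambda_{i'}$ if $x^{(i)}=x^{(i')}$, and $\lambda_i(x^{(i)})>\lambda_{i'}(x^{(i)})$ otherwise.

Let $\varphi$ denote an even, nonnegative, smooth kernel with integral one and sufficiently small support. Convolution with $\varphi$ preserves convexity and fixes affine functions. By (C), the answers up to index $k$ are those of the smooth convex function $\psi+(\max_{i\le k}\lambda_i)*\varphi$. So the method produces a next iterate and obeys (16).

For an affine function $\chi$ we have $\sup_\Omega|\chi|=|\chi(0)|+\|\nabla\chi\|_1$. Hence (B) and $\psi_{,j}\ge2\omega$ show that all reported partial derivatives with respect to $z$ are positive, with at most one exception. By (16),

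$$\text{at most one coordinate of }z\text{ increases at each step.} \tag{17}$$

*Step 2: proof of (A).* Assume that the answers before index $k$ have been constructed, and let $i\le k$. If $x^{(i)}$ is not aligned, the term $\|z^{(i)}-Au^{(i)}\|_\infty>2\tau$ exceeds both $\Delta$ and every $\tau h_l(u^{(i)})$. This gives (A) for $i$.

If $x^{(i)}$ is aligned, let $i'\le i$ be the first aligned index of its block, so that $u^{(i')}=v_{l(i)}$. Suppose that

$$\|u^{(i)}-u^{(i')}\|_\infty>\zeta/2=200m^2\tau.$$

By Lemma 9, more than $m$ coordinates of $A(u^{(i)}-u^{(i')})$ exceed $4\tau$. Both points are aligned, so more than $m$ coordinates of $z^{(i)}-z^{(i')}$ are positive. This contradicts (17), because $i-i'<m$. Therefore Lemma 10(iii) applies at $u^{(i)}$ and gives (A) for $i$.

*Step 3: the choice of $\lambda_k$.* If $x^{(k)}=x^{(i)}$ for some $i<k$, take $\lambda_k=\lambda_i$. Then (B) and (C) follow from (A) and the induction hypothesis.

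Otherwise choose a member $\ell$ of $\mathcal A_k\cup\{\lambda_0,\dots,\lambda_{k-1}\}$ that is largest at $x^{(k)}$. For a small $\delta>0$, put

$$\lambda_k(x)=\begin{cases}\ell(x)+\delta,&\text{if }\ell\in\mathcal A_k,\\ \lambda_i(x)+\delta\big(\|x-x^{(i)}\|^2-\|x-x^{(k)}\|^2\big),&\text{if }\ell=\lambda_i.\end{cases}$$

This function is affine. At $x^{(k)}$ it exceeds $F_k$ and all earlier $\lambda_{i'}$.

It remains to compare $\lambda_k$ with $\lambda_{i'}$ at each earlier point $x^{(i')}$. In the first case, (A) and (B) give $\ell(x^{(i')})\le F_{i'}(x^{(i')})<\lambda_{i'}(x^{(i')})$. In the second case, $\lambda_k(x^{(i)})<\lambda_i(x^{(i)})$, while (C) gives $\lambda_i(x^{(i')})<\lambda_{i'}(x^{(i')})$ whenever $x^{(i')}\ne x^{(i)}$. These are finitely many strict inequalities, and the bound in (B) is also strict. So (B) and (C) hold for small $\delta$. This completes the induction.

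*Step 4: the function.* Complete the list $v_1,\dots,v_{mN}$ arbitrarily, and put $x^*=(u^*,Au^*)$. Then $\|x^*\|_\infty\le1/3$, and $F_k(x^*)=0$ for all $k$ by Lemma 10(ii). Define

$$\Phi(x)=\frac\Delta2+\omega\|x-x^*\|^2,\qquad\lambda_*=\Phi-\psi,\qquad P=\max\{\lambda_*,\lambda_0,\dots,\lambda_{m^2N-1}\}.$$

The function $\lambda_*$ is affine. On $\Omega$ we have $\Phi\le\Delta/2+4n\omega<\Delta$, whereas $(\psi+\lambda_k)(x^{(k)})>\Delta$ by (A) and (B). Together with (C), this shows that $P=\lambda_k$ near $x^{(k)}$.

On $\Omega$, the gradients of $\Phi$ and of each $\psi+\lambda_k$ have $\ell_1$-norm at most $2+\omega+6n\omega\le3$. Also

$$(\psi+\lambda_k)(x^*)\le9n\omega+\omega\le\Delta/4.$$

On the cube $C=\{\|x-x^*\|_\infty\le\Delta/20\}\subset\Omega$ we therefore have $\psi+\lambda_k\le2\Delta/5<\Phi$. Hence $P=\lambda_*$ on a neighborhood of $C$.

Put $f=\psi+P*\varphi$, where the support of $\varphi$ is so small that $f=\psi+\lambda_k$ near each $x^{(k)}$ and $f=\Phi$ on $C$. Run on $f$, the method produces exactly the iterates constructed above.

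The function $f$ is smooth and $\nabla^2f\succeq2\omega I$. Its gradient at $x$ is a convex combination of $\nabla\Phi(x)$ and the vectors $\nabla(\psi+\lambda_k)(x)$. So $\|\nabla f\|_1\le3$ on $\Omega$. Its minimizer is $x^*$, with $f(x^*)=\Delta/2$, and $\operatorname{osc}f\le3\cdot\frac43=4$. Since $f(x^{(k)})-f(x^*)>\Delta/2$, both inequalities of the theorem follow.

Finally, (14) holds with $\mu=2\omega$ and $L=60/\Delta$. The first inequality there follows from strong convexity. For the second, use $f=\Phi$ on $C$ and $\|\nabla f\|\le3$ on $\Omega\setminus C$. Case (a) of Section 4 now gives Assumption 1 with $q=1$ and $\Lambda=L/\mu=1200n/\Delta^2$. □

*Proof of Corollary 8.* The upper bounds follow from Theorem 2(iii) and Theorem 5.

For the lower bounds, take $N=\lfloor\frac1{16}\log_2(1/\varepsilon)\rfloor\ge2$. Then $256^{-N}\ge\varepsilon^{1/2}$ and $25600m^4<11n^4<n^6\le\varepsilon^{-1/2}$. Hence $\Delta/8>\varepsilon$, and $1200n/\Delta^2<19n\varepsilon^{-2}\le\varepsilon^{-3}$. By Theorem 7, each task requires at least $m^2N$ steps in the worst case. This number is at least an absolute constant times $n^2\log(1/\varepsilon)$. □

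## 6. CONCLUSION

When its weight and asymptotes are chosen adaptively, the explicit update of [7] reduces the best objective error geometrically on every bounded convex $C^2$ function on a bounded box, with a ratio depending only on the dimension. With restarts, the whole sequence converges geometrically under Assumption 1, which admits nonconvex and degenerate problems. At high accuracy, the resulting count of $n^2\log(1/\varepsilon)$ steps has the optimal order among deterministic coordinatewise downhill methods.

The lower bound concerns uniform guarantees. The function in Theorem 7 depends on the method and on $N$, and its Hessian may be very large. Faster asymptotic convergence on an individual function is therefore not excluded. We leave open whether randomization, or a moderate bound on the Hessian, can reduce the factor $n^2$.
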